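# When can denoising improve the inference of network summary statistics?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each edge of a fixed network is missed with probability $p$, and that each non-edge is reported with probability $q$. Balachandran, Airoldi and Kolaczyk proposed estimating Lipschitz summary statistics of such a network by first denoising it. How far can guarantees for this class of statistics be improved, by any method? We compare the minimax error for the hardest Lipschitz statistic with the error of the better of two trivial rules: ignore the noise, or ignore the data. For networks with at most $m$ edges among $N$ vertex pairs, and under mild nondegeneracy conditions, the two errors are asymptotically equal, constant included, if and only if $\min\{m/(qN),\ qN/m+pm/N\}\to0$. When this quantity stays bounded away from zero we construct a strictly better estimator, and for both dense and sparse networks we show that its gain has the optimal exponent at high noise. For power-law networks with fixed error rates, ignoring the data is asymptotically minimax.

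## 1. Introduction

Networks in genomics and neuroscience are usually inferred from measurements, so they contain false edges and lack true ones. Any summary computed from such a network inherits these errors. Balachandran, Airoldi and Kolaczyk (2013), henceforth BAK, formalized the problem through the model
$$W_{obs}=W_{true}+W_{noise},$$
in which $W_{true}$ is a fixed adjacency matrix and the two error rates are known. They treat all Lipschitz statistics $g$ at once, by evaluating $g$ at a spectrally denoised matrix $\widehat W$ and using
$$|g(\widehat W)-g(W_{true})|\le Cn\,\|\widehat W-W_{true}\|_F .$$

Later work has mostly concerned particular statistics, such as subgraph counts (Balachandran et al., 2017; Chang et al., 2022; MacDonald and Kolaczyk, 2026) and centrality rankings (Shen and Kolaczyk, 2026). The same noise appears in differential privacy as randomized response. Lower bounds are known there for triangle counts (Eden et al., 2023), and a theorem of McGregor et al. (2010) implies that, under strong noise, some Lipschitz statistic incurs an error proportional to the number of vertex pairs. An order bound of this kind cannot tell us whether denoising beats the naive estimator $g(W_{obs})$, whose error has the same order.

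Our main contribution is a necessary and sufficient condition for an asymptotic improvement to be possible over the Lipschitz class. It requires lower bounds with the exact constant. We prove them by constructing two families of graphs that are far apart, yet indistinguishable once noise is added.

The closest earlier results come from coding theory. Take $p=q$, and let $N$ be the number of vertex pairs. Random codes of rate just above capacity have nearly uniform noisy output (e.g., Debris-Alazard et al., 2022; Pathegama and Barg, 2023). They yield indistinguishable families at distance about $pN$, the Gilbert–Varshamov distance. In the other direction, a code whose minimum distance exceeds the Johnson distance $2p(1-p)N$ by a fixed factor can be decoded (see Pernice et al., 2024; Kougang-Yombi and Hązła, 2026; Alrabiah and Guruswami, 2026). Our problem constrains only the distance *between* two families. We show that in this problem the Gilbert–Varshamov distance can be exceeded, and that the Johnson distance gives the correct constant as $p\to0$ and the correct second-order exponent as $p\to1/2$.

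Section 2 fixes notation and describes the approach. Section 3 states the results, Section 4 evaluates them on the examples of BAK, and Section 5 lists what remains open. Proofs are in the appendices.

## 2. Background and approach

### 2.1. Background and notation

Graphs are simple and undirected, on $n$ labeled vertices, and $N=\binom n2$. We observe $W_{true}$ after deleting each edge with probability $p$ and inserting each non-edge with probability $q$, all independently. The rates are known, may depend on $n$, and satisfy
$$\rho:=1-p-q>0 .$$
BAK also permit dependent errors. Our lower bounds apply a fortiori to that larger model.

Let $d(W,W')$ be the number of vertex pairs on which two graphs differ. We call $g$ *Lipschitz* if
$$|g(W)-g(W')|\le d(W,W')=\tfrac12\|W-W'\|_1 .$$
This is the class of BAK with the constant normalized. (Any such $g$ extends to real matrices with the same constant.) For a class $\mathcal G$ of graphs, define
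$$R(\mathcal G)=\sup_{g\ \mathrm{Lipschitz}}\ \inf_{\hat g}\ \max_{W_{true}\in\mathcal G}\Big\{\mathbb E\big[\hat g(W_{obs})-g(W_{true})\big]^2\Big\}^{1/2}.$$
The estimator may be tailored to $g$, and need not be of plug-in form. We write $R^{\rm inv}(\mathcal G)$ when $g$ must also be invariant under relabeling of the vertices.

Unless another class is named, $\mathcal G$ consists of all graphs with at most $m$ edges, where $1\le m\le N$, and we write $R$ and $R^{\rm inv}$. Limits are taken as $n\to\infty$. Logarithms and entropies are natural.

### 2.2. Coding-based approach

Suppose two families of graphs lie at distance $D$, and no test can distinguish them. The distance to one of the families is a Lipschitz statistic, and it cannot be estimated with error much below $D/2$.

When $p=q$, the noise moves a graph by about $pN$, and this is the worst-case error of the naive estimator. To prove that estimator optimal we therefore need $D\approx2pN$. This is the most that the triangle inequality allows, and twice what random families give.

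We proceed in three steps.

1. Divide the vertex pairs into blocks.
2. Attach to each block an algebraic label that the noise hides, but that can be changed only by many edits.
3. Hash the labels of all blocks at random, so that graphs in opposite families have different labels in most blocks.

The scheme is a form of code concatenation (Forney, 1966), and the last step is leftover hashing (Impagliazzo et al., 1989). The gain over random families comes from the second step. There we use BCH codes for the exact constants, and a tree of polynomials for the high-noise exponent.

## 3. Main results

### 3.1. Performance of the naive and blind estimators

The *naive* estimator $g(W_{obs})$ errs by at most the number of wrong pairs. The *blind* estimator, which reports the value of $g$ at the empty graph, errs by at most $m$. The natural benchmark is thus
$$B=\min\Big\{m,\ \max_{0\le k\le m}\,[\,pk+q(N-k)\,]\Big\}.$$
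With the convention $m/0=\infty$, put
$$\Theta=\min\Big\{\frac{m}{qN},\ \ \frac{qN}{m}+\frac{pm}{N}\Big\}.$$

**Theorem 1.** *Suppose that $B\to\infty$ and that $\rho$ is bounded away from zero.*

1. *(Order) For large $n$, $B/30\le R\le B+\frac12$. The same holds for $R^{\rm inv}$ if $B/(n\log n)\to\infty$.*
2. *(Exact Constant) If $\Theta\to0$, then $R/B\to1$.*
3. *(Converse) If $\Theta$ is bounded away from zero, then $\limsup R/B<1$.*
4. *(Invariant Statistics) If $m=N$ and $p=q\to0$, then $R^{\rm inv}=(1+o(1))pN$.*

*In particular, $R/B\to1$ if and only if $\Theta\to0$.*

Parts 1, 2 and 4 are proved in Appendix A, and part 3 in Appendix B.3.

The theorem is easiest to read for sparse networks, $m=o(N)$. If false edges are much rarer than true ones, the naive estimator is asymptotically minimax. If they are much more common, the blind estimator is. Denoising improves the worst case only when the two counts are comparable, and then by a bounded factor.

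### 3.2. Estimation through denoising: Upper bounds

The converse requires a better way to turn a denoiser into an estimator. The error can be bounded by the *squared* Frobenius error, with no factor of $n$.

**Theorem 2.** *Let $g$ be Lipschitz.*

1. *(Arbitrary Denoisers) For any real matrix $\widehat W$, let $\hat g=\min_W\{g(W)+\|\widehat W-W\|_F^2\}$, the minimum being over graphs. Then*
$$|\hat g-g(W_{true})|\le\|\widehat W-W_{true}\|_F^2 .$$
2. *(Entrywise Denoisers) Let $\widehat W$ be obtained by applying a function $f:\{0,1\}\to[0,1]$ to the off-diagonal entries of $W_{obs}$, and let*
$$F=\max_{W_{true}\in\mathcal G}\ \tfrac12\,\mathbb E\|\widehat W-W_{true}\|_F^2 .$$
*Then*
$$R\le F+7\Big(\frac{m^2\log(2m+1)}{\rho^2}\Big)^{1/3}.$$

The proof is in Appendix B.1. The first part is a Moreau envelope, and holds under any noise. The second part uses independence to gain a factor of two. Its proof combines the calculation behind the Johnson bound with a random erasure argument in the style of Montanari (2008). By Theorem 1, the coefficient of $F$ cannot be reduced.

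### 3.3. Estimation through denoising: The size of the gain

We next consider two settings in which denoising does help.

**Theorem 3.** *There are absolute constants $C,\tau_0>0$ for which the following holds. Put*
$$\theta(\tau)=\tau\exp\Big(C\sqrt{\log(1/\tau)\,\log\log(1/\tau)}\Big)\quad\text{for }\tau\le\tau_0,$$
*and $\theta(\tau)=1$ otherwise.*

1. *(Dense Networks) Let $m=N$, fix $p=q\in(0,\frac12)$, and put $\tau=(1-2p)^2$. Then*
$$\max\Big\{\frac p2,\ \frac{1-\theta(\tau)}4\Big\}\le\liminf\frac RN\le\limsup\frac RN\le\frac{1-\tau}4=p(1-p).$$
2. *(Sparse Networks) Let $m\to\infty$, $m/N\to0$, $p\to p_0<1$ and $qN/m\to\lambda\in(0,\infty)$. Put $\tau=(1-p_0)^2/(1-p_0+\lambda)$. Then*
$$\limsup R/m\le1-\tau .$$
*If $\lambda\ge1$, then also $\liminf R/m\ge1-\theta(\tau)$.*

The proof is in Appendix B.2. Two comments help in interpreting it.

1. (Precision and Recall) In the sparse case, $\tau$ is the precision of the observed edges times their recall, for a network with $m$ edges. As $\lambda\to\infty$, the fraction of the blind error that can be removed is $\tau^{1-o(1)}$.
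2. (Comparison with Random Codes) In the dense case, random codes give only the bound $p/2=(1-\sqrt\tau)/4$. They would leave room for a gain of order $\sqrt\tau$ below $1/4$. The theorem shows that the true gain is $\tau^{1-o(1)}$.

### 3.4. Power-law networks

BAK work mainly with fixed $p,q$ and power-law degrees of exponent $\gamma>2$, so that $m$ has order $n$. Their Theorem 3 and their Lipschitz inequality together bound the error by a quantity of order $n^{3/2}\sqrt{\log n}$ at best. The minimax error can be found exactly, even when the degrees are known.

**Theorem 4.** *Fix $p$ and $q>0$. Let $G_n$ have $m\to\infty$ edges. Suppose that for each $\epsilon>0$ there is a $\Delta$ such that, for large $n$, at most $\epsilon m$ edges meet vertices of degree above $\Delta$. If $\mathcal G$ is the class of graphs with the same degree sequence as $G_n$, then*
$$R(\mathcal G)=(1+o(1))\,m .$$

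The proof is in Appendix C. The hypothesis holds for power laws with $\gamma>2$. In that setting the best guarantee for the Lipschitz class therefore has order $n$, and the blind estimator attains it, constant included.

## 4. Numerical results

The table evaluates $\Theta$ at the parameters reported for the three examples of BAK.

| Network | $n$ | $m$ | $p$ | $q$ | $\Theta$ | Better trivial rule |
|---|---|---|---|---|---|---|
| Toroidal lattice | 3,125 | 15,625 | 0.30 | 0.40 | 0.008 | blind |
| Protein interaction | 5,151 | 31,201 | 0.40 | 0.35 | 0.007 | blind |
| Gene regulatory | 63 | 554 | 0.0089 | 0.0041 | 0.017 | naive |

All three values are small. This is only indicative, since Theorem 1 is asymptotic and concerns the worst statistic. For the protein network, however, BAK report a mean-squared error of $5.516\times10^{-6}$ for their denoised estimate of the density. The blind estimate, zero, has squared error $(m/N)^2\approx5.53\times10^{-6}$.

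## 5. Concluding remarks

We have determined when the Lipschitz property alone guarantees an improvement over trivial estimators. Particular statistics can be much easier than the worst one. When $\Theta\to0$, though, any proof of an improvement must use more about the statistic than its Lipschitz constant, or more about the network than a bound on its number of edges.

Three questions remain. First, we have not found the exact constant when $\Theta$ is bounded away from zero. Theorem 3 gives bounds there, and they match only in the limiting senses described above. Second, the hard statistics in Theorems 3 and 4 may depend on vertex labels, and invariant statistics could behave differently. Third, the estimators of Theorem 2 are not known to be efficiently computable.

## References

- Alrabiah, O. and Guruswami, V. (2026). Binary code rate bounds via classical–quantum channels. arXiv:2608.09347.
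- Balachandran, P., Airoldi, E. M. and Kolaczyk, E. D. (2013). Inference of network summary statistics through nonparametric network denoising. arXiv:1310.0423.
- Balachandran, P., Kolaczyk, E. D. and Viles, W. D. (2017). On the propagation of low-rate measurement error to subgraph counts in large networks. *J. Mach. Learn. Res.* 18.
- Chang, J., Kolaczyk, E. D. and Yao, Q. (2022). Estimation of subgraph densities in noisy networks. *J. Amer. Statist. Assoc.* 117.
- Debris-Alazard, T., Ducas, L., Resch, N. and Tillich, J.-P. (2022). Smoothing codes and lattices: systematic study and new bounds. arXiv:2205.10552.
- Eden, T., Liu, Q. C., Raskhodnikova, S. and Smith, A. (2023). Triangle counting with local edge differential privacy. *ICALP*.
- Forney, G. D. (1966). *Concatenated Codes*. MIT Press.
- Impagliazzo, R., Levin, L. and Luby, M. (1989). Pseudo-random generation from one-way functions. *STOC*.
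- Kougang-Yombi, D. and Hązła, J. (2026). Weight distribution bounds to relate minimum distance, list decoding, and symmetric channel performance. arXiv:2604.02994.
- MacDonald, P. W. and Kolaczyk, E. D. (2026). Inference for subgraph densities in noisy dynamic networks. arXiv:2608.05407.
- McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K. and Vadhan, S. (2010). The limits of two-party differential privacy. *FOCS*.
- Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
- Pathegama, M. and Barg, A. (2023). Smoothing of binary codes, uniform distributions, and applications. arXiv:2308.11009.
- Pernice, F., Sprumont, O. and Wootters, M. (2024). List-decoding capacity implies capacity on the $q$-ary symmetric channel. arXiv:2410.20020.
- Shen, H. and Kolaczyk, E. D. (2026). Consistent identification of top-$K$ nodes in noisy networks. arXiv:2605.24734.

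## Appendix A. Proof of Theorem 1

In the appendices a graph is a vector $x\in\{0,1\}^N$, a random graph is denoted $X$, and its noisy version is $Y$.

A sum of independent $[0,1]$-valued variables with mean $\mu$ has $L^2$ norm at most $\sqrt{\mu^2+\mu}\le\mu+\frac12$. Applying this to $d(Y,x)$, and comparing with the blind estimator, gives $R\le B+\frac12$.

### A.1. Two lemmas

Let $d_{\rm inv}(x,x')=\min_\sigma d(\sigma x,x')$, where $\sigma$ ranges over vertex permutations.

**Lemma 1.** *Let $Z=Z(X)$ and $U=U(X)$. Let $\mathcal E\subseteq\mathcal G$, $D>0$, $K\ge1$ and $0<\delta<1$ satisfy:*

*(i) $\mathbb P(X\notin\mathcal E)\le\delta$;*

*(ii) for each $x\in\mathcal E$, the set $\mathcal N(x)=\{U(x'):x'\in\mathcal E,\ Z(x')=Z(x),\ d(x,x')<D\}$ has at most $K$ elements;*

*(iii) the posterior probability $P(U\mid Y,Z)$ of the realized label exceeds $\delta^3/K$ with probability at most $\delta$.*

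*Then $R(\mathcal G)\ge(1-7\delta)D/2$. If (ii) holds with $d_{\rm inv}$ in place of $d$, the same bound holds for $R^{\rm inv}(\mathcal G)$.*

**Proof.** For sets $A_{+1},A_{-1}\subseteq\mathcal G$ at distance at least $D$, consider the testing error
$$\min_{\psi}\ \max_{s=\pm1}\ \max_{x\in A_s}\mathbb E_x|\psi(Y)-s|,$$
where $\psi$ takes values in $[-1,1]$. Let $e^*$ be its largest value over all such pairs of sets. The statistic $\min\{d(x,A_{-1}),D\}-D/2$ is Lipschitz and equals $sD/2$ on $A_s$. Hence $R(\mathcal G)\ge e^*D/2$. With $d_{\rm inv}$ the statistic is also invariant. It remains to show that $e^*\ge1-7\delta$.

Put $T=\lceil K/\delta\rceil$. Give each label $u$ a uniform bin $b(u)\in\{1,\dots,T\}$ and a uniform sign $s(u)$, all independently. Call $x$ *good* if $x\in\mathcal E$ and no other label in $\mathcal N(x)$ shares the bin of $U(x)$. Then $X$ is good with probability at least $1-2\delta$.

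Fix $(z,j)$, and split the good graphs having $Z=z$ and $b(U)=j$ according to the sign $s(U)$. The two parts are at distance at least $D$. Let $\psi_{z,j}$ be an optimal test for them. Since $|\psi-s|=1-s\psi\le2$, averaging over $X$ and the random assignment gives
$$e^*\ge1-4\delta-\mathbb E\big[s(U)\psi_{Z,b(U)}(Y)\big]\ge1-4\delta-\mathbb E\sum_{j=1}^T\Big|\sum_{u:\,b(u)=j}s(u)P(u\mid Y,Z)\Big| .$$
Labels of posterior probability above $\delta^3/K$ contribute at most $\delta$ to the last expectation. For the remaining labels, each inner sum has second moment at most $\delta^3/(KT)$, because the signs are independent. These labels therefore contribute at most $\sqrt{T\delta^3/K}\le\sqrt2\,\delta$. $\square$

We usually apply the lemma in the following setting. There are $M\to\infty$ disjoint blocks of vertex pairs. The restrictions $X_1,\dots,X_M$ of $X$ to the blocks are i.i.d. and independent of the rest of $X$, and $\mathbb P(X\in\mathcal G)\to1$. Each block has side information $Z_j=z(X_j)$, possibly trivial, and a label $U_j=u(X_j)$ in a finite abelian group $\mathcal U$. A function $c\ge0$ on $\mathcal U$ satisfies
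$$d(\xi,\xi')\ge c\big(u(\xi)-u(\xi')\big)\quad\text{whenever }z(\xi)=z(\xi'),$$
for $\xi,\xi'$ in the support of $X_1$. Neither $\mathcal U$ nor $c$ depends on $n$.

**Lemma 2.** *If constants $\beta,D>0$ satisfy*
$$\beta D+\log\sum_{w\in\mathcal U}e^{-\beta c(w)}<\liminf H(U_1\mid Y_1,Z_1),\tag{A.1}$$
*then $R(\mathcal G)\ge(1-o(1))MD/2$.*

**Proof.** Let $U=(U_1,\dots,U_M)$, and let $Z$ consist of the $Z_j$ and all entries outside the blocks. Write $a$ for the left side of (A.1). The number of $w\in\mathcal U^M$ with $\sum_jc(w_j)<MD$ is at most
$$\sum_w\exp\Big(\beta MD-\beta\sum_jc(w_j)\Big)=e^{aM}.$$
So (ii) holds at distance $MD$, with $\mathcal E=\mathcal G$ and $K=e^{aM}$.

The variable $-\log P(U\mid Y,Z)$ is a sum of $M$ i.i.d. terms. Each has mean $H(U_1\mid Y_1,Z_1)$, and second moment at most $|\mathcal U|$ because $y\log^2y\le1$ on $[0,1]$. Chebyshev's inequality and (A.1) give (iii) for some $\delta\to0$, which we take to decrease slowly enough that (i) also holds. $\square$

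Since (A.1) is strict, the argument tolerates $K=e^{aM+o(M)}$. We use this slack for invariant statistics.

For the rest of this appendix, the entries of $X$ are i.i.d. Bernoulli$(\pi)$. For a single entry, let $\eta(y)$ be the smaller of the two posterior probabilities given the observed value $y$. Its mean is
$$\bar\eta=\min\{\pi(1-p),(1-\pi)q\}+\min\{\pi p,(1-\pi)(1-q)\}.$$

### A.2. Proof of part 1

Take $\pi=m/(2N)$. Then $\mathbb P(X\in\mathcal G)\to1$, and
$$N\bar\eta=\min\{m/2,\ pm/2+q(N-m/2)\}\ge B/2 .$$
Use blocks of $k=\lceil1/(2\bar\eta)\rceil\le1/\bar\eta$ pairs, so that $M\ge B/2-1$. Label a block by the parity of its number of edges, with $c(0)=0$, $c(1)=1$ and no side information.

Given the observations, the less likely parity has probability $\frac12\big(1-\prod_i(1-2\eta(y_i))\big)$. The binary entropy function satisfies $H_2(y)\ge2y\log2$ on $[0,\frac12]$. Therefore
$$H(U_1\mid Y_1)\ge\big(1-(1-2\bar\eta)^k\big)\log2\ge(1-e^{-1})\log2>H_2(0.15).$$
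For $\beta=\log((1-D)/D)$, the left side of (A.1) equals $H_2(D)$. Taking $D=0.15$ gives $R\ge(0.0375-o(1))B$.

If $d_{\rm inv}(x,x')<MD$, then $U(x')$ is within Hamming distance $MD$ of $U(\sigma x)$ for some $\sigma$. Passing to $d_{\rm inv}$ thus multiplies $K$ by at most $n!$. This factor is $e^{o(M)}$ when $B/(n\log n)\to\infty$. $\square$

### A.3. Proof of part 2

**Proposition 1.** *If $\mathbb P(X\in\mathcal G)\to1$, $\max_y\eta(y)\to0$ and $N\bar\eta\to\infty$, then $R(\mathcal G)\ge(1-o(1))N\bar\eta$.*

**Proof.** Fix a small $\epsilon>0$. Choose an integer $r\ge1/\epsilon$ so large that a Poisson variable $\Pi$ of mean $\mu=(1+\epsilon)r$ satisfies $r\,\mathbb P(\Pi<r)<\epsilon$. Let $Q$ be a large power of two, depending only on $r$ and $\epsilon$.

*The labels.* For $A\subseteq\mathbb F_Q^*$, put $S_j(A)=\sum_{\alpha\in A}\alpha^j$. We use the BCH bound:
$$A\ne\emptyset\ \text{ and }\ S_1(A)=S_3(A)=\dots=S_{2l-1}(A)=0\quad\Longrightarrow\quad|A|\ge2l+1.\tag{A.2}$$
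Indeed, $S_{2j}=S_j^2$, so the first $2l$ power sums vanish, and a Vandermonde determinant rules out $|A|\le2l$.

A block consists of $Q-1$ cells indexed by $\mathbb F_Q^*$, each containing $\lceil\mu/((Q-1)\bar\eta)\rceil$ pairs. There is room for $M\sim N\bar\eta/\mu$ blocks. Let $A$ be the set of cells of a block that contain an odd number of edges, and define
$$z=(S_1(A),S_3(A),\dots,S_{2r-3}(A)),\qquad u=S_{2r-1}(A).$$
By (A.2), configurations with equal $z$ and different $u$ differ in at least $2r-1$ cells. So we may take $c(w)=(2r-1)\mathbf 1\{w\ne0\}$.

*The entropy.* Given the observations, $A$ is the symmetric difference of a known set and a random set $A'$. The set $A'$ includes cells independently, a given cell with probability $\frac12\big(1-\prod_i(1-2\eta(y_i))\big)$, where the product is over that cell.

The sum of $\eta(y_i)$ over a cell has mean tending to $\mu/(Q-1)$ and variance tending to zero. Since $\max\eta\to0$, each inclusion probability converges in probability to $\frac12(1-e^{-2\mu/(Q-1)})$.

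The known set only translates $(z,u)$, and conditional entropy is a bounded continuous function of the inclusion probabilities. Hence $H(U_1\mid Y_1,Z_1)\to H(U^*\mid Z^*)$, where
$$(Z^*,U^*)=\sum_{i=1}^{\Pi}(\alpha_i,\alpha_i^3,\dots,\alpha_i^{2r-1})$$
and the $\alpha_i$ are i.i.d. uniform on $\mathbb F_Q^*$, independent of $\Pi$. Here we have represented the limiting $A'$ as the set of cells hit an odd number of times by a Poisson sample.

Condition on $\Pi$, on $\alpha_{r+1},\alpha_{r+2},\dots$, and on whether $\alpha_1,\dots,\alpha_r$ are distinct. If they are distinct and $\Pi\ge r$, then (A.2) shows that $(Z^*,U^*)$ is uniform on $\binom{Q-1}r$ values. Conditioning cannot increase entropy, so
$$H(U^*\mid Z^*)\ge\mathbb P(\Pi\ge r)\Big(1-\frac{r^2}{Q-1}\Big)\log\binom{Q-1}{r}-(r-1)\log Q\ge(1-2\epsilon)\log Q$$
once $Q$ is large enough.

*Conclusion.* Take $\beta=(\log Q)/(2r-1)$ and $D=(1-3\epsilon)(2r-1)$. The left side of (A.1) is at most $(1-3\epsilon)\log Q+\log2$, so (A.1) holds when $Q^\epsilon>2$. Lemma 2 gives
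$$\liminf\frac{R(\mathcal G)}{N\bar\eta}\ge\frac{(1-3\epsilon)(2r-1)}{2(1+\epsilon)r}.$$
Now let $\epsilon\to0$. $\square$

To deduce part 2, fix $\epsilon\in(0,\frac12)$. By passing to subsequences, we may assume that one of the two terms in $\Theta$ tends to zero.

Suppose $m/(qN)\to0$, and take $\pi=(1-\epsilon)m/N$. The posterior probability of an edge is at most $\pi/q\to0$ for either observed value. Thus $\max\eta\to0$, and eventually $N\bar\eta=(1-\epsilon)m\ge(1-\epsilon)B$.

Suppose instead that $qN/m+pm/N\to0$. Take $\pi=(1-\epsilon)m/N$ if $p\ge q$, and $\pi=\epsilon m/N$ otherwise. An observed edge is false with probability at most $q/(\pi\rho)\to0$. An observed non-edge is false with probability at most $\pi p/(\epsilon\rho)\to0$. Thus $\max\eta\to0$, and eventually
$$N\bar\eta=qN+\pi N(p-q)\ge(1-\epsilon)B .$$

In both cases $\mathbb P(X\in\mathcal G)\to1$, because $m\ge B\to\infty$. Proposition 1 gives $\liminf R/B\ge1-\epsilon$. $\square$

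### A.4. Proof of part 4

Use the construction of Proposition 1 with $\pi=\frac12$, so that $\eta\equiv p$ and a block has $k\sim\mu/p$ pairs. We only need to position the blocks suitably.

Set aside $\lceil\epsilon n\rceil$ vertices, and let $\Gamma$ be the set of pairs meeting them. From the other vertices form as many disjoint groups of size $\lceil\sqrt k\rceil$ as possible. Their number $G$ has order $n\sqrt p$, which tends to infinity. Place one block between each two groups. Then $M=\binom G2\sim(1-\epsilon)^2pN/\mu$, and $Z$ includes all entries in $\Gamma$.

Let $\mathcal E$ consist of the graphs $x$ with the following property: for every $j$ and every permutation $\sigma$ that moves $j$ vertices, $\sigma x$ and $x$ differ on at least $j\epsilon n/28$ pairs of $\Gamma$.

We claim that $\mathbb P(X\in\mathcal E)\to1$. Every vertex lies in at least $\epsilon n$ pairs of $\Gamma$, and a moved vertex lies in at most one pair fixed by $\sigma$. So $\sigma$ moves at least $j(\epsilon n-1)/2$ pairs of $\Gamma$. Greedily choose at least a third of these pairs $i$ so that the sets $\{i,\sigma i\}$ are disjoint. For large $n$ this gives at least $j\epsilon n/7$ independent events $\{X_i\ne X_{\sigma i}\}$, each of probability $\frac12$. By Hoeffding's inequality, the property fails for $\sigma$ with probability at most $e^{-j\epsilon n/56}$. At most $n^j$ permutations move $j$ vertices, and a union bound proves the claim.

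Now let $x\in\mathcal E$, $Z(x')=Z(x)$ and $d(\sigma x,x')<MD$. Since $x'=x$ on $\Gamma$, the permutation $\sigma$ moves only $O(pn)=o(G)$ vertices. Hence $\sigma x=x$ on all but $o(M)$ blocks, and
$$\sum_jc\big(U_j(x)-U_j(x')\big)<MD+o(M).$$
Thus (ii) holds for $d_{\rm inv}$ with $K=e^{aM+o(M)}$. It follows that $R^{\rm inv}\ge(1-o(1))MD/2$, and we let $\epsilon\to0$. $\square$

## Appendix B. Proofs of Theorems 2 & 3

### B.1. Proof of Theorem 2

**Part 1.** Choosing $W=W_{true}$ bounds $\hat g$ from above. For the other direction, every graph $W$ satisfies
$$g(W_{true})-g(W)\le\tfrac12\|W-W_{true}\|_F^2\le\|\widehat W-W\|_F^2+\|\widehat W-W_{true}\|_F^2 .$$

**Part 2.** Put $\kappa=\log(2m+1)/\rho^2>1$. If $\kappa\ge m$, the blind estimator suffices. Otherwise put $\epsilon_0=(\kappa/m)^{1/3}<1$. The class $\mathcal G$ is finite and the loss is convex. By the minimax theorem, it is enough to bound the Bayes risk for an arbitrary random $X\in\mathcal G$. Here $X_i$ and $Y_i$ denote single entries.

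*Erasing a few observations.* Let $V=\lfloor g(X)\rfloor$, which takes at most $2m+1$ values. Let $S$ contain each vertex pair with probability $1-\epsilon$, independently of everything else. The mutual information $I(V;Y_S\mid S)$ lies in $[0,\log(2m+1)]$. Its derivative in $\epsilon$ is minus the left side of (B.1) below. By the mean value theorem, we can fix $\epsilon\le\epsilon_0$ with
$$\sum_iI\big(V;Y_i\mid S\setminus i,\ Y_{S\setminus i}\big)\le\frac{\log(2m+1)}{\epsilon_0}.\tag{B.1}$$
Write $\mathcal D=(S,Y_S)$, and define
$$a_i(v)=\mathbb E[X_i\mid\mathcal D,V=v],\qquad\bar a_i=\mathbb E[X_i\mid\mathcal D],\qquad T(v)=\sum_{i\in S}(a_i(v)-\bar a_i)^2 .$$

*The variable $T(V)$ is small.* Let $k_0,k_1$ be the laws of an observed entry when the true entry is $0,1$, and put $k_\pi=(1-\pi)k_0+\pi k_1$. For a Bernoulli$(\pi)$ entry, the mean posterior variance and the entropy of the observation are
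$$\phi(\pi)=\pi-\sum_y\frac{\pi^2k_1(y)^2}{k_\pi(y)},\qquad\psi(\pi)=-\sum_yk_\pi(y)\log k_\pi(y).$$
Differentiation gives
$$\phi''=-2\sum_y\frac{k_0(y)^2k_1(y)^2}{k_\pi(y)^3},\qquad\psi''=-\rho^2\sum_y\frac1{k_\pi(y)} .$$
Since $k_0k_1\le k_\pi$, the function $2\psi/\rho^2-\phi$ is concave.

Fix $S$ and $i\in S$. Let $\pi=\mathbb E[X_i\mid Y_{S\setminus i},V]$ and $\bar\pi=\mathbb E[X_i\mid Y_{S\setminus i}]$. Given $X_i$, the entry $Y_i$ is independent of $(Y_{S\setminus i},V)$. Jensen's inequality therefore yields
$$\mathbb E(a_i(V)-\bar a_i)^2=\mathbb E[\phi(\bar\pi)-\phi(\pi)]\le\frac2{\rho^2}\,\mathbb E[\psi(\bar\pi)-\psi(\pi)]=\frac2{\rho^2}\,I(V;Y_i\mid Y_{S\setminus i}).$$
By (B.1), $\mathbb ET(V)\le2\kappa/\epsilon_0$. Also $T(v)\le\sum_i(a_i(v)+\bar a_i)\le2m$. Hence
$$\|T(V)\|_{L^2}\le2(m^2\kappa)^{1/3}.$$

*The estimator.* Fix $\mathcal D$, and let $v,v'$ have positive posterior probability. Draw $X,X'$ independently from the posterior laws given $V=v$ and $V=v'$. Writing $a_i=a_i(v)$ and $a_i'=a_i(v')$, we have
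$$|v-v'|\le1+\mathbb E\,d(X,X')=1+\sum_i(a_i+a_i'-2a_ia_i').$$
For $i\notin S$, bound the summand by $a_i+a_i'$. For $i\in S$, write it as
$$a_i(1-a_i)+a_i'(1-a_i')+(a_i-a_i')^2,$$
and use $(a_i-a_i')^2\le2(a_i-\bar a_i)^2+2(a_i'-\bar a_i)^2$. This gives $|v-v'|\le r(v)+r(v')$, where
$$r(v)=\frac12+\sum_{i\in S}a_i(v)(1-a_i(v))+\sum_{i\notin S}a_i(v)+2T(v).$$
Consequently $\hat g=\min_v\{v+r(v)\}$, a function of $\mathcal D$, satisfies $|\hat g-V|\le r(V)$.

Finally, let $\Lambda=\sum_{i\in S}(f(Y_i)-X_i)^2+\sum_{i\notin S}X_i$. A conditional mean minimizes conditional squared error, so
$$|\hat g-g(X)|\le\tfrac32+\mathbb E[\Lambda\mid\mathcal D,V]+2T(V).$$
Given $X$, the variable $\Lambda$ is a sum of independent $[0,1]$-valued terms, with mean at most $F+\epsilon_0m$. Thus $\|\Lambda\|_{L^2}\le F+\epsilon_0m+\frac12$, and
$$\|\hat g-g(X)\|_{L^2}\le F+2+5(m^2\kappa)^{1/3}\le F+7(m^2\kappa)^{1/3}.$$
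Averaging $\hat g$ over $S$ removes the randomization without increasing the risk. $\square$

### B.2. Proof of Theorem 3

**Upper bounds.** In the dense case take $f(0)=p$ and $f(1)=1-p$, which gives $F=p(1-p)N$. In the sparse case take $f(0)=0$ and $f(1)=a=(1-p_0)/(1-p_0+\lambda)$. Then
$$F\le m\,[\,p+(1-p)(1-a)^2\,]+qNa^2=(1-\tau+o(1))\,m .$$
In both cases the remainder in Theorem 2 is $o(m)$.

**The bound $p/2$.** Apply Lemma 2 as in Appendix A.2, with $X$ uniform and blocks consisting of single pairs. Condition (A.1) becomes $H_2(D)<H_2(p)$, so any $D<p$ is allowed.

**A tree of polynomials.** The remaining bounds need proof only for small $\tau$. The construction was suggested by the address function of Boolean analysis. Put
$$\ell=\log_2(1/\tau),\qquad b=\lceil\sqrt{\ell\log\ell}\,\rceil,\qquad h=\lfloor(\ell-3)/b\rfloor-1,$$
and let $Q=2^b$, $L=Q^h$ and $t=2h+1$. For small $\tau$,
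$$1\le h\le Q/4,\qquad 8\tau QL\le1<8\tau Q^2L.\tag{B.2}$$

Choose a label $u\in\mathbb F_Q^h$ uniformly. For each string $v$ over $\mathbb F_Q$ of length less than $h$, choose an independent uniform polynomial $P_v$ of degree less than $t$. Define a map $\alpha:\mathbb F_Q^h\to\mathbb F_Q^h$ by
$$\alpha(i)_j=u_j\,i_j^{\,t}+P_{i_1\dots i_{j-1}}(i_j),\qquad1\le j\le h .$$
Since $t<Q$, the map $\alpha$ determines $u$.

For maps $\alpha,\alpha'$ whose labels differ by $w$, let $J=\#\{i:\alpha(i)=\alpha'(i)\}$. Count such $i$ one coordinate at a time. Whenever $w_j\ne0$, there are at most $t$ choices for $i_j$. Hence
$$J\le L\,\omega(w),\qquad\text{where }\ \omega(w)=(t/Q)^{\#\{j:\,w_j\ne0\}}\ \text{ and }\ \sum_w\omega(w)\le(t+1)^h.\tag{B.3}$$

**From maps to graphs.** A block has $L$ rows, indexed by $i\in\mathbb F_Q^h$, and row $i$ encodes $\alpha(i)$. Pairs outside the blocks are non-edges. Let $\varphi_u$ be the density of the noisy block given the label $u$, relative to a reference law specified below.

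*Dense case.* A row consists of $L$ pairs, and carries row $\alpha(i)$ of an $L\times L$ Hadamard matrix written with zeros and ones. We use $M=\lfloor N/L^2\rfloor$ blocks and put $\Delta=L^2/2$. Two blocks are at distance $\Delta(1-J/L)$.

The reference law is uniform. In the inner product of two noisy densities, each agreeing entry contributes a factor $1+\tau$, and each disagreeing entry a factor $1-\tau$. So, with $\alpha,\alpha'$ independent given their labels,
$$\langle\varphi_u,\varphi_{u'}\rangle=(1-\tau^2)^{L^2/2}\,\mathbb E(1+\kappa)^J,\qquad\kappa=\Big(\frac{1+\tau}{1-\tau}\Big)^{L/2}-1\le3\tau L .$$

*Sparse case.* A row consists of $L$ cells of $s=\lfloor N/(mL)\rfloor$ pairs each. It contains one edge, placed uniformly in cell $\alpha(i)$. We use $M=\lfloor m/L\rfloor$ blocks, which occupy at most $N$ pairs and contain at most $m$ edges. With $\Delta=2L$, two blocks are at distance at least $\Delta(1-J/L)$.

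The reference law is that of the noisy empty block. Each common edge contributes a factor $1+\rho^2/(q(1-q))$ to the inner product, and all other entries contribute $1$. Averaging over the positions of the edges gives
$$\langle\varphi_u,\varphi_{u'}\rangle=\mathbb E(1+\kappa)^J,\qquad\kappa=\frac{\rho^2}{sq(1-q)}\to\frac{(1-p_0)^2L}{\lambda}\le2\tau L,$$
where the last step uses $\lambda\ge1$.

In both cases, (B.2) gives $\kappa\le1/(2Q)$ for large $n$.

**The noise hides the label.** Let $w=u-u'$. The variable $J$ is the size of generation $h$ of a branching process. A node of generation $j-1$ has one child for each root of $w_jx^t+P(x)$, where $P$ is an independent uniform polynomial of degree less than $t$.

Any $k\le t$ given points are all roots with probability $Q^{-k}$, whatever the value of $w_j$. For $k>t$ this probability is at most $Q^{-t}$. So the number $\nu$ of children satisfies, for $0\le z\le1/Q$,
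$$\mathbb E(1+z)^\nu-1=\Psi(z)+E_{w_j}(z),\qquad\Psi(z)=\sum_{k=1}^t\binom Qk\Big(\frac zQ\Big)^k,$$
with
$$0\le E_{w_j}(z)\le Q^{-t}\sum_{k>t}\frac{(Qz)^k}{k!}\le Q^{-t}.$$
On this interval, $\Psi(z)\le z+z^2$ and $0\le\Psi'(z)\le e^{1/Q}$.

The quantity $\gamma(w)=\mathbb E(1+\kappa)^J-1$ is obtained from $\kappa$ by applying the maps $\Psi+E_{w_j}$ for $j=h,\dots,1$. Each application increases its argument by at most $2Q^{-2}$. Since $\kappa\le1/(2Q)$ and $h\le Q/4$, all iterates stay in $[0,1/Q]$. Comparing the iterations for $w$ and for $0$,
$$|\gamma(w)-\gamma(0)|\le he^{h/Q}Q^{-t}\le\tfrac12Q^{1-t}=\frac1{2L^2}.$$
Therefore $\|\varphi_u-\varphi_{u'}\|_2^2\le2|\gamma(0)-\gamma(w)|\le L^{-2}$. Any two labels thus produce noisy laws within total variation $1/(2L)$.

It follows that the posterior law of the label is, on average, within total variation $1/(2L)$ of uniform. A law $P$ on $L$ points at total variation $\delta$ from uniform satisfies
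$$\log L-H(P)\le\sum_{P(u)>1/L}\Big[\Big(P(u)-\frac1L\Big)+\frac1L\Big]\log(LP(u))\le\delta\log L+\delta .$$
We conclude that
$$H(U_1\mid Y_1)\ge\log L-\frac{1+\log L}{2L}.$$

**Conclusion.** By (B.3), Lemma 2 applies with $c(w)=\Delta(1-\omega(w))$ and no side information. Take $\beta=1/\Delta$. Since $e^\omega\le1+2\omega$ on $[0,1]$,
$$\log\sum_we^{-\beta c(w)}\le\log L-1+\frac{2(t+1)^h}L .$$
So (A.1) holds for $D=\Delta(1-\theta_*)$, where
$$\theta_*=\frac{2(2h+2)^h+\log L}{L}.$$
By (B.2), $1/L<8\tau Q^2$. Both $\log Q$ and $h\log(2h+2)$ are $O(\sqrt{\ell\log\ell})$. Hence $\theta_*\le\theta(\tau)<1$ for suitable $C$ and $\tau_0$. Finally, $M\Delta/2$ is asymptotic to $N/4$ in the dense case and to $m$ in the sparse case. $\square$

### B.3. Proof of part 3 of Theorem 1

By passing to subsequences, we may assume that $m/N$ is bounded below or tends to zero. The remainder in Theorem 2 is $o(m)$ throughout.

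Suppose $m/N$ is bounded below. The lower bound on $\Theta$ then bounds $\max\{p,q\}$ below, so $B/N$ is bounded below as well. Let $\hat x$ be the observed graph or the empty graph, whichever attains $B$. Use the denoiser with entries $\epsilon+(1-2\epsilon)\hat x_i$, where $\epsilon=B/(2N)$. It has
$$F=\epsilon^2N+(1-2\epsilon)B=B\Big(1-\frac{3B}{4N}\Big),$$
and Theorem 2 gives the claim.

Suppose $m/N\to0$. We may then assume that $qN/m\to\lambda\in(0,\infty)$ and $p\to p_0<1$. In this case $B/m\to\min\{1,p_0+\lambda\}$, whereas Theorem 3 gives
$$\limsup\frac Rm\le1-\tau=p_0+\frac{\lambda(1-p_0)}{1-p_0+\lambda}<\min\{1,p_0+\lambda\}.\qquad\square$$

## Appendix C. Proof of Theorem 4

The blind estimator gives $R(\mathcal G)\le m$.

For the lower bound, fix a small $\epsilon>0$ and the corresponding $\Delta$. Call a vertex *ordinary* if its degree is at most $\Delta$ and at least $\epsilon m/\Delta^2$ vertices have that degree. At most $2\epsilon m$ edges meet a vertex that is not ordinary.

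Let $\sigma$ be a uniform degree-preserving permutation of the vertices. Then $X=\sigma G_n$ is uniform on an orbit $\mathcal O\subseteq\mathcal G$. Put
$$D=2(1-3\epsilon)m,\qquad\zeta=\mathbb P\big(d(X,G_n)<D\big).$$

If $d(X,G_n)<D$, then $\sigma$ maps more than $3\epsilon m$ edges of $G_n$ to edges of $G_n$. More than $\epsilon m$ of them join ordinary vertices. These contain a matching of size $j=\lfloor\epsilon m/(4\Delta^2)\rfloor$.

Fix such a matching, and reveal the images of its endpoints one at a time. Each endpoint has at least $\epsilon m/(2\Delta^2)$ available images. For the second endpoint of an edge, at most $\Delta$ of these are adjacent to the image of the first. There are at most $2^m$ matchings, so
$$\zeta\le2^m\Big(\frac{2\Delta^3}{\epsilon m}\Big)^j,\qquad\text{and hence}\qquad\delta:=(q^{-m}\zeta)^{1/4}\to0 .$$

Apply Lemma 1 with $\mathcal E=\mathcal O$, $U=X$ and trivial $Z$. By symmetry, (ii) holds with $K=\zeta|\mathcal O|$.

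To check (iii), let $P_0$ be the law of the noisy empty graph, and let $P$ be the marginal law of $Y$. Every $x\in\mathcal O$ satisfies $P(y\mid x)\le q^{-m}P_0(y)$. Moreover, $P(Y)\ge\delta P_0(Y)$ with probability at least $1-\delta$. On this event,
$$P(X\mid Y)=\frac{P(Y\mid X)}{|\mathcal O|\,P(Y)}\le\frac{q^{-m}}{\delta|\mathcal O|}=\frac{\delta^3}K .$$
Lemma 1 now gives $R(\mathcal G)\ge(1-7\delta)(1-3\epsilon)m$. Letting $n\to\infty$ and then $\epsilon\to0$ completes the proof. $\square$
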